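# A complete cancellation criterion for causal identification formulas, with applications to time-dependent adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete graphical criteria are known for a few identification formulas, such as the back-door, front-door and napkin formulas, each with its own proof. We give one criterion for every formula obtained by summing a product of probabilities and reciprocals of probabilities. It applies to every causal directed acyclic graph, with or without hidden variables. Two rules, summing out a childless variable and cancelling a common factor, reduce such a formula to a normal form. We prove that distinct normal forms are linearly independent. The two rules therefore give every linear identity between such formulas that the graph implies, and whether a formula identifies a causal effect can be decided in deterministic polynomial time. We apply this result to time-dependent adjustment sets that need not be nested. We characterize the sets whose propensity scores multiply to valid weights, and the graphs in which some set attains the semiparametric efficiency bound.

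## 1 Introduction

A causal graph usually permits several formulas for the same effect, and their estimators differ in precision. For a single treatment and no hidden variables, the best adjustment set can be read from the graph [1, 2]. Kim et al. [3] determined when this remains true with hidden variables. For time-dependent treatments, Rotnitzky and Smucler [2] showed that there may be no best cumulative adjustment set. Adenyo et al. [4] therefore proposed choosing a separate set at each time, so that earlier covariates and treatments can be dropped.

Their definition contains a sequential regression formula and a weighting formula, presented as equivalent. For cumulative sets the two agree by elementary algebra. For other sets they are different functions of the data distribution, and each needs its own justification. Both validity questions ask whether two expressions agree under every law compatible with the graph. So does the question of whether an influence function is the efficient one.

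Identification algorithms [5] return one valid formula but do not check a proposed one. Complete checks have been found one formula at a time: for covariate adjustment [6], sequential adjustment [7], the front-door formula [8] and the napkin formula [9]. Tikka and Karvanen [10] simplify probabilistic expressions using conditional independencies. Freni, Henckel and Weichwald [11] pose the general verification problem and address it by evaluating formulas in randomly drawn parametric models.

In this paper, we solve the verification problem for all sums of products of probabilities and their reciprocals (Theorem 4.2 and Corollary 4.3). We then derive explicit graphical criteria for valid time-dependent weights (Theorem 4.4) and for the existence of an efficient time-dependent adjustment set (Theorem 4.5).

The case without denominators or sum-to-one constraints is a form of the classical independence of graph homomorphism counts [12, 13], and we use the disjoint-union argument from that literature. The main difficulty is division, because poles of different summands might cancel. We exclude this with regular sequences. The principle that polynomials in many variables can behave like independent coordinates is familiar from Ananyan and Hochster [14], although we do not use their theorem.

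Section 2 gives the notation and Section 3 the reduction algorithm. Section 4 states the results and illustrates them. Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Background

Let $\mathcal G$ be a directed acyclic graph (DAG) with vertex set $V$. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A *model* consists of finite state spaces $\mathcal X_v$, each with at least two elements, and strictly positive tables $p_v(x_v\mid x_{\mathrm{pa}(v)})$. Its law is $P=\prod_v p_v$. Hidden variables are vertices that an identification formula does not mention.

We write $\equiv$ for equality in every model and at all values of the arguments. The state spaces, including those of the treatments, are not fixed in advance.

For longitudinal data we order the vertices topologically as $(X_0,A_0,\dots,X_T,A_T,X_{T+1})$. Here $A=\{A_0,\dots,A_T\}$ contains the treatments, each $X_t$ is a set of vertices, and the outcome $Y$ belongs to $X_{T+1}$. Let $R$ consist of $Y$ and the vertices with a directed path to $Y$ that contains no treatment. The law $P^a$ under the intervention $A=a$ satisfies the g-formula [15]:

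$$
P^a(y)=\sum_{x_{R\setminus\{Y\}}}\ \prod_{v\in R}p_v(x_v\mid x_{\mathrm{pa}(v)}),\qquad x_A=a,\quad x_Y=y. \tag{1}
$$

For a real function $h$, put $\chi=\mathbb E^a\{h(Y)\}$. The next definition separates the two formulas in Definition 2 of [4].

**Definition 1.** A *time-dependent adjustment set* is a sequence $Z=(Z_0,\dots,Z_T)$, where $Z_t$ is any set of vertices preceding $A_t$. Put $S_t=Z_t\cup\{A_t\}$ and $Q_{T+1}=h(Y)$. Recursively, let $Q_t$ be $\mathbb E(Q_{t+1}\mid S_t)$ with every treatment in $S_t$ evaluated at its value in $a$. The set $Z$ is *regression-sufficient* if, for all $h$,

$$
\mathbb E(Q_0)\equiv\chi. \tag{2}
$$

It is *weighting-sufficient* if, for all $h$,

$$
\mathbb E\left\{\frac{I(A=a)\,h(Y)}{\prod_{t=0}^T P(A_t=a_t\mid Z_t)}\right\}\equiv\chi. \tag{3}
$$

It is *cumulative* if $S_{t-1}\subseteq Z_t$ for all $t\ge1$.

We also need two influence functions. Let $\mu_0$ be the law of $Z_0$. Let $\mu_{t+1}$ be the law of $S_{t+1}\setminus A$ obtained by averaging its conditional law given $S_t$ over $\mu_t$, with treatments held at $a$. Define

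$$
\alpha_t(x)=I(x_{S_t\cap A}=a_{S_t\cap A})\,\frac{\mu_t(x_{S_t\setminus A})}{P(x_{S_t})}.
$$

Along a path with score $u$, the $t$-th conditional expectation contributes $\mathbb E\{\alpha_t(Q_{t+1}-Q_t)u\}$ to the derivative of $\mathbb E(Q_0)$. For regression-sufficient $Z$, the empirical plug-in estimator therefore has influence function

$$
\psi_Z=\sum_{t=-1}^T\alpha_t(Q_{t+1}-Q_t),\qquad \alpha_{-1}=1,\quad Q_{-1}=\chi,\quad S_{-1}=\emptyset. \tag{4}
$$

For cumulative sets, $\alpha_t$ is the usual product of inverse propensity scores. In general it is a marginal density ratio, as in [16].

For $v\in R$, put

$$
q_v^+=\mathbb E^a\{h(Y)\mid \mathrm{fa}(v)\setminus A\},\qquad
q_v^-=\mathbb E^a\{h(Y)\mid \mathrm{pa}(v)\setminus A\},\qquad
\beta_v=\frac{P^a(x_{\mathrm{pa}(v)})}{P(x_{\mathrm{pa}(v)})}.
$$

When all vertices are observed, the efficient influence function in the DAG model is (compare [2, 17])

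$$
\psi_{\mathrm{eff}}=\sum_{v\in R}\beta_v(q_v^+-q_v^-). \tag{5}
$$

Indeed, the term for $v$ represents the derivative of $\chi$ with respect to $p_v$. It is a function of $\mathrm{fa}(v)$ with mean zero given $\mathrm{pa}(v)$, so the terms are mutually orthogonal and lie in the tangent space.

**Example 1 (Part 1).** The first example of [4] has the following parent sets.

| Vertex | $X_{01}$ | $X_{02}$ | $A_0$ | $X_{11}$ | $X_{12}$ | $A_1$ | $Y$ |
|---|---|---|---|---|---|---|---|
| Parents | none | $X_{01}$ | $X_{01}$ | $X_{02},A_0$ | $X_{11}$ | $X_{02},A_0,X_{11}$ | $A_0,X_{12},A_1$ |

The set recommended there is $Z_0=\{X_{02}\}$, $Z_1=\{A_0,X_{12}\}$. We will see that it satisfies (2) but not (3).

## 3 Proposal

We express every probability through the tables $p_v$ and then cancel whatever can be cancelled.

### 3.1 Formulas and atoms

A *symbol* of type $v$ is an index ranging over $\mathcal X_v$. Several symbols may have the same type, as $a$ and $a'$ do in the front-door formula. A *factor* is an expression $p_v(s\mid\mathbf s)$, where the *head* $s$ has type $v$ and $\mathbf s$ contains one symbol for each parent of $v$.

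A *network* is a product of factors summed over some symbols. These symbols are *bound* and the others are *free*. Every observational or interventional marginal probability is a network.

**Definition 2.** A *formula* is an expression

$$
\Phi=\sum_{\mathbf s}\frac{f_1\cdots f_l}{N_1\cdots N_k}, \tag{6}
$$

where the $f_i$ are factors and the $N_j$ are networks. Each $N_j$ has its own bound symbols, and each of these is the head of a factor of $N_j$. A symbol in $\mathbf s$ is *outer* if it occurs in a denominator and *inner* otherwise.

Formulas are closed under multiplication, summation over a symbol and division by a probability. Networks in a numerator are absorbed into (6) by giving them new bound symbols. With $h(Y)=I(Y=y)$, the left sides of (2) and (3) are formulas. We identify formulas that differ only in the order of their factors and denominators or in the names of their bound symbols.

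**Definition 3.** A bound symbol is *barren* if it occurs exactly once, as a head. A network is *connected* if it has at least one factor, every bound symbol occurs in a factor, and any two factors are linked by a chain of factors in which neighbours share a bound symbol. An *atom* is a connected network with no barren symbol.

In particular, a single factor with no bound symbols is an atom.

### 3.2 Reduction of a formula

**Algorithm 1.**

1. In each denominator, repeatedly delete a barren symbol together with its factor. Split what remains into atoms.
2. Repeatedly delete a barren inner symbol together with its factor.
3. Group the numerator factors into components linked by inner symbols. Each component, summed over its inner symbols, is an atom.
4. If a numerator atom is the same as a denominator atom, delete both, update the set of inner symbols, and return to Step 2. Otherwise stop.

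Every step preserves the value of the formula, and every deletion removes a factor. We call the output *reduced*. An inner symbol that occurs nowhere is kept, and contributes the size of its state space.

**Example 1 (Part 2).** Both $N_0=P(x_{02},a_0)$ and $N_1=P(a_0,x_{12},a_1)$ become single atoms in Step 1. The regression formula is

$$
\sum_{x_{02},x_{12}}P(x_{02})\,\frac{P(x_{02},a_0,x_{12})}{N_0}\,\frac{P(a_0,x_{12},a_1,y)}{N_1}.
$$

Each numerator contains its denominator as an atom, and cancellation leaves (1). The weighting formula is

$$
\sum_{x_{02},x_{12}}P(x_{02},a_0,x_{12},a_1,y)\,\frac{P(x_{02})\,P(a_0,x_{12})}{N_0N_1}.
$$

Here $N_0$ cancels and $x_{02}$ becomes inner. The numerator atom containing $p_{A_1}$ now lacks the factor $p_{A_0}$, which $N_1$ contains. The algorithm stops with a denominator.

It remains to show that a formula which resists these rules cannot be valid for some other reason.

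## 4 Completeness of the reduction

An *instance* is an atom whose free symbols have been replaced by values. Instances are distinct if they differ as written expressions, up to the order of factors and the names of bound symbols. For fixed state spaces, let $\Theta$ be the affine space of complex tables whose rows sum to one. Each instance defines an element of the polynomial ring $\mathbb C[\Theta]$.

Recall that a sequence in a ring is *regular* if it generates a proper ideal and each member is a non-zero-divisor modulo its predecessors.

**Lemma 4.1.** *For every DAG $\mathcal G$ and positive integers $r,\ell$, there is an $n_0$ with the following property. If all state spaces have at least $n_0$ elements, and $K_1,\dots,K_r$ are distinct instances with at most $\ell$ factors each, then*

1. *the map $(K_1,\dots,K_r):\Theta\to\mathbb C^r$ is onto;*
2. *$K_1,\dots,K_r$ is a regular sequence in $\mathbb C[\Theta]$.*

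The lemma lets us isolate the summands of (6) that have a given denominator. This yields the main result.

**Theorem 4.2.** *For every DAG, distinct reduced formulas are linearly independent: if $\Phi_1,\dots,\Phi_n$ are distinct and reduced, and $\sum_i c_i\Phi_i\equiv0$, then all $c_i=0$.*

*In particular, the output of Algorithm 1 does not depend on the order of its deletions. A linear combination of formulas vanishes in every model if and only if its terms cancel after reduction.*

**Corollary 4.3.** *A formula $\Phi$ satisfies $\Phi\equiv P^a(y)$ if and only if Algorithm 1 reduces it to (1). For formulas written in marginal and conditional probabilities, this is decidable in time polynomial in the sizes of the formula and the graph.*

The corollary does not use the longitudinal ordering, and it allows hidden variables. The theorem also covers a ratio $\Phi/\Phi'$, such as the napkin formula or a normalized weighting formula: compare the reductions of $\Phi$ and $\Phi'P^a(y)$.

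Arbitrary functions can be included as well. Add a childless vertex $w$ whose only parent is $Y$, and put $h(y)=p_w(o\mid y)$ for a free symbol $o$. This represents every function with values in $(0,1)$. Apart from their treatment indicators, all products in (4) and (5) are then formulas.

### 4.1 Sufficient sets for weighting

For each $t$, let $\mathcal G_t$ be the subgraph induced by $S_t$ and its ancestors. Define four sets.

- $H_t$ contains the vertices other than $A_t$ that are joined to $A_t$ by a path avoiding $Z_t$ in the moral graph of $\mathcal G_t$.
- $C_t$ consists of $A_t$, $H_t$ and the children of $H_t$ in $\mathcal G_t$.
- $B_t=(Z_t\setminus A)\cap\{C_t\cup\mathrm{pa}(C_t)\}$.
- $\Gamma_t$ consists of $H_t$ and the endpoints of all directed paths that start with an arrow from $H_t$ to a vertex outside $\mathcal G_t$ and have no treatment as an interior vertex.

The $t$-th propensity score averages over $H_t$, uses the tables of $C_t$, and depends on the covariates $B_t$. For $s\ne t$, write

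$$
s\Rightarrow t\quad\text{if}\quad A_t\in C_s\ \text{ or }\ \Gamma_t\cap(B_s\cup\{A_s\})\ne\emptyset.
$$

This relation says that the weight for time $s$ has to be removed from (3) before the weight for time $t$.

**Theorem 4.4.** *A time-dependent adjustment set is weighting-sufficient if and only if*

- **(W1)** *for every $t$, $H_t$ contains no treatment and $Y\notin\Gamma_t$;*
- **(W2)** *the relation $\Rightarrow$ has no directed cycle.*

Hidden variables are allowed. Condition (W2) shows that variable selection for one propensity score constrains the selection for the others.

### 4.2 Efficient time-dependent adjustment sets

Suppose that all vertices are observed. Call a regression-sufficient set *efficient* if $\mathrm{var}(\psi_Z)=\mathrm{var}(\psi_{\mathrm{eff}})$ for every model, $a$ and $h$. Its estimator is then optimal among all regular estimators. Since $\psi_{\mathrm{eff}}$ is the projection of $\psi_Z$ on the tangent space, efficiency means $\psi_Z\equiv\psi_{\mathrm{eff}}$.

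List $R$ in time order as $v_1,\dots,v_n=Y$. Let $\mathcal G^\sigma$ be $\mathcal G$ with a new root $\sigma$ pointing to every treatment.

**Theorem 4.5.** *An efficient time-dependent adjustment set exists if and only if*

- **(E1)** *$\mathrm{pa}(v_{i+1})\setminus A\subseteq\mathrm{fa}(v_i)$ for all $i<n$;*
- **(E2)** *for $t=0,\dots,T$, every vertex of $R\cap X_{t+1}$ is a child of $A_t$;*
- **(E3)** *if $v_i$ and $v_{i+1}$ lie in the same $X_t$, they have the same treatment parents, and $\mathrm{pa}(v_{i+1})$ d-separates $\sigma$ from $\mathrm{fa}(v_i)\setminus\mathrm{pa}(v_{i+1})$ in $\mathcal G^\sigma$.*

*In that case, let $w_t$ be the first vertex of $R$ after $A_t$, and let $O_t$ contain the parents of $w_t$ that precede $A_t$. Then $(O_0,\dots,O_T)$ is efficient.*

For a single treatment, a complete efficiency test is due to Rotnitzky and Smucler [2], and similar nested-parent conditions appear in [17]. The Markov decision process, in which one state variable $L_{t+1}$ has parents $L_t$ and $A_t$, satisfies the conditions, in agreement with [16].

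### 4.3 Illustrations

**Example 1 (Part 3).** For the set in Part 1, $B_0=\{X_{02}\}$ and $H_1=\{X_{01},X_{02},X_{11}\}$. Hence $0\Rightarrow1$. Also $A_0\in C_1$, so $1\Rightarrow0$, and (W2) fails.

For a numerical check, let $X_{01}=X_{02}$ be a fair bit. Given this bit, let $A_0$ and $A_1$ be independent, each equal to one with probability $0.2$ or $0.8$ according to its value. Let $X_{11},X_{12}$ be independent noise, and take $h=1$ and $a=(1,1)$. Then $P(A_1=1\mid A_0=1,X_{12})=0.68$, and the left side of (3) is $0.5/0.68=25/34$ instead of $1$. The discrepancy persists in nearby strictly positive models.

Of the 24 sets in Table 1 of [4], Theorem 4.4 rejects exactly sets 10–15 and 22–24. These are the sets whose $Z_1$ omits both baseline covariates, and they include the three with the smallest reported standard deviations. No set is efficient in this graph, because $X_{12}$ violates (E2).

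**Example 2.** Valid weights can be far from cumulative. Take baseline variables $U,U'$ and arrows $U\to A_0$, $U\to A_1$, $U'\to A_1$, $U'\to A_2$, $A_0\to A_2$, and $A_t\to Y$ for each $t$. Let $Z_0=\{U\}$, $Z_1=\{U'\}$ and $Z_2=\{A_0\}$. Then $\Gamma_0=\emptyset$, $\Gamma_1=\{U,A_0\}$ and $\Gamma_2=\{U',A_1\}$. Condition (W1) holds and the relation is $0\Rightarrow1\Rightarrow2$. The weights are valid, but they must be removed from first to last, opposite to the usual order.

## 5 Conclusion

For sums of products of probabilities and their reciprocals, normalization and cancellation account for every linear identity that a DAG implies. One algorithm therefore checks any such identification formula. For non-nested time-dependent adjustment, it separates valid regressions from valid weights and leads to a complete criterion for efficiency.

The results have three limits. First, validity is required for all finite state spaces, and further identities can hold for fixed small ones. Second, we have not treated expressions in which a formula with an uncancelled denominator is itself a denominator under another sum. Third, the theorem concerns equalities. It does not order the variances of two inefficient estimators, so it does not decide whether a best adjustment set exists when no set is efficient.

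## References

1. L. Henckel, E. Perković and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J. R. Stat. Soc. B* 84, 2022.
2. A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* 21(188), 2020.
3. J. Kim, Y. D. Youn, S. Yoo, S. Cho and S. Lee. Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308.
4. D. Adenyo, M. E. Schnitzer, D. Berger, J. R. Guertin and D. Talbot. Efficient adjustment sets for time-dependent treatment effect estimation in nonparametric causal graphical models. arXiv:2410.01000.
5. I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
6. I. Shpitser, T. VanderWeele and J. M. Robins. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010.
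7. Y. Jung, M. W. Park and S. Lee. Complete graphical criterion for sequential covariate adjustment in causal inference. *NeurIPS*, 2024.
8. Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270.
9. Necessary and sufficient graphical conditions for the napkin formula. arXiv:2612.42691.
10. S. Tikka and J. Karvanen. Simplifying probabilistic expressions in causal inference. *J. Mach. Learn. Res.* 18, 2017.
11. F. Freni, L. Henckel and S. Weichwald. Verifying formulas for interventional distributions. Preprint, 2026 (cited from memory).
12. L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
13. P. Erdős, L. Lovász and J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.
14. T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.* 33, 2020.
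15. J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1986.
16. N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21, 2020.
17. F. R. Guo, E. Perković and A. Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. *Biometrika* 110, 2023.
18. H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.
19. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

## Appendix

Besides elementary dimension theory and Bézout's theorem, we use three published results.

- **Unmixedness** [18, §17]. In a polynomial ring over a field, if an ideal of height $j$ has $j$ generators, all its associated primes have height $j$.
- **Quasi-regularity** [18, Theorem 16.2]. Let a regular sequence $K_1,\dots,K_m$ generate the ideal $I$. If a homogeneous polynomial $G$ of degree $\nu$, with coefficients in the ring, satisfies $G(K_1,\dots,K_m)\in I^{\nu+1}$, then all its coefficients lie in $I$.
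- **Completeness of d-separation** [19]. A conditional independence holds in every strictly positive discrete model of a DAG only if the corresponding d-separation holds.

### Proof of Lemma 4.1

Call the values occurring in $K_1,\dots,K_r$ *labels*. There are at most $r\ell$ labels of each type. Let $\mathcal K$ be the finite set of connected networks with at most $\ell$ factors whose free symbols have been replaced by labels. Barren symbols are allowed in $\mathcal K$. A member $K$ with $d_K$ factors is homogeneous of degree $d_K$ in the table entries.

**Step 1: unconstrained tables.** Consider arbitrary complex tables $\theta$, with no constraint on row sums. Their state spaces consist of the labels and finitely many *fresh* values. Let $\widetilde K$ be the part of the sum defining $K$ in which every bound symbol takes a fresh value. If $K$ has no bound symbols, $\widetilde K=K$.

Split the sum defining $K$ according to which bound symbols take labels, and which labels they take. This expresses $K-\widetilde K$ as a sum of nonempty products of terms $\widetilde K'$, where each $K'\in\mathcal K$ has fewer bound symbols than $K$. By induction,

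$$
K(\theta)=0\text{ for all }K\in\mathcal K\quad\Longrightarrow\quad\widetilde K(\theta)=0\text{ for all }K\in\mathcal K. \tag{7}
$$

Let $\mathcal K^+$ contain the members with a bound symbol. With enough fresh values, the polynomials $\widetilde K$, $K\in\mathcal K^+$, are linearly independent. To see this, take a nontrivial linear combination and choose a member $K$ in it with the most bound symbols. Give those symbols distinct fresh values. If the resulting monomial also occurs in $\widetilde K'$ for a member $K'$ of the combination, the bound symbols of $K'$ must take all these values. By maximality they do so bijectively, so $K'=K$. The monomial therefore does not cancel.

Let $\mathcal A$ be the set of vectors $(\widetilde K(\theta))_{K\in\mathcal K^+}$, as the tables and the finite sets of fresh values vary. These vectors do not involve entries whose values are all labels.

The set $\mathcal A$ is closed under addition. Given two systems of tables, take the disjoint union of their fresh values and set to zero every entry that involves fresh values from both. By connectedness, each nonzero summand of $\widetilde K$ uses only one system.

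Multiplying all entries by $c$ multiplies $\widetilde K$ by $c^{d_K}$. For any $b\in\mathbb C$, Newton's identities give $c_1,\dots,c_\ell$ with $\sum_i c_i^d=b$ for $d=1,\dots,\ell$. Taking the union of the $\ell$ rescaled systems shows that $\mathcal A$ is closed under multiplication by $b$. Thus $\mathcal A$ is a linear subspace. By linear independence it lies in no hyperplane, so it is the whole space.

For each $K\in\mathcal K^+$, choose a system that attains the corresponding unit vector, and multiply it by a variable $z_K$. Take the union of these systems. For $K\notin\mathcal K^+$, let the single entry $K$ equal $z_K$. We obtain tables $\theta(z)$, linear in $z\in\mathbb C^{\mathcal K}$, with

$$
\widetilde K\{\theta(z)\}=z_K^{d_K}\qquad(K\in\mathcal K).
$$

The number of values used is bounded in terms of $\mathcal G$, $r$ and $\ell$.

By (7), the homogeneous polynomials $K\{\theta(z)\}$ have only the common zero $z=0$. The cone defined by the $r$ equations for $K_1,\dots,K_r$ is thus cut to a point by $|\mathcal K|-r$ more equations. Its dimension is at most $|\mathcal K|-r$, so some $r$-dimensional linear subspace $E$ meets it only at zero.

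**Step 2: rows that sum to zero.** Choose $n_0$ so that every value $x$ used in Step 1 can be given two unused companions $x',x''$. When $x$ and all the parent values $u$ are values from Step 1, define

$$
\eta_v(x\mid u)=\theta_v(x\mid u),\qquad \eta_v(x'\mid u)=\eta_v(x''\mid u)=-\tfrac12\theta_v(x\mid u).
$$

Set all other entries to zero. Every row of $\eta=\eta(z)$ sums to zero.

Evaluate $K_i$ at $\eta$. A bound symbol that occurs as a parent contributes only at values from Step 1. Any other bound symbol occurs $j$ times as a head, with $j\ge2$ because $K_i$ has no barren symbol. Including its companion values multiplies the sum by $1+2(-1/2)^j\ne0$. Hence $K_i\{\eta(z)\}$ is a nonzero constant times $K_i\{\theta(z)\}$. These $r$ polynomials still have no nonzero common zero on $E$, and in particular $\eta$ is injective on $E$.

**Step 3: normalized tables.** For any $p\in\Theta$, the affine space $p+\eta(E)$ lies in $\Theta$. The leading homogeneous part of $K_i\{p+\eta(z)\}$ is $K_i\{\eta(z)\}$. For every $b\in\mathbb C^r$, the system

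$$
K_i\{p+\eta(z)\}=b_i\qquad(i=1,\dots,r,\ z\in E)
$$

therefore has no solutions at infinity. By Bézout's theorem its solution set is finite and nonempty. This proves part 1.

It also shows that the common zero set of $K_1,\dots,K_r$ meets every translate of $\eta(E)$ in a finite nonempty set, and so has codimension $r$. Enlarging $n_0$ if necessary, the same holds for every initial segment. Thus $(K_1,\dots,K_j)$ is a proper ideal of height $j$ for each $j\le r$. By unmixedness, its associated primes have height $j$. For $j<r$, none of them contains $K_{j+1}$, since $(K_1,\dots,K_{j+1})$ has height $j+1$. This proves part 2. ∎

### Proof of Theorem 4.2

First assume that every inner symbol occurs in a factor. We prove independence for any fixed, sufficiently large state spaces. Give the free symbols distinct values, and suppose that $\sum_i c_i\Phi_i=0$ for all positive tables, with every $c_i\ne0$. Positive tables form an open subset of the real points of $\Theta$, so this is an identity of rational functions on $\Theta$.

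Expand each $\Phi_i$ over its outer symbols. A *term* is a pair $(i,\zeta)$, where $\zeta$ assigns values to these symbols. Its numerator and denominator are products of instances.

Choose $\Phi_1$ to have the largest number $k$ of denominator atoms, counted with multiplicity. Subject to this, let it have the largest number $b$ of outer symbols. Let $\xi$ give these symbols distinct values that are not used by free symbols. Write the denominator of $(1,\xi)$ as

$$
K_1^{e_1}\cdots K_m^{e_m},\qquad e_1+\dots+e_m=k,
$$

with distinct instances $K_j$, and put $I=(K_1,\dots,K_m)$. Call a term *matching* if its denominator consists of the same instances with the same multiplicities. Let $F$ be the sum, over matching terms $(i,\zeta)$, of $c_i$ times the numerator. We show that $F\notin I$ and that $F\in I$.

**Step 1: $F\notin I$.** If $(i,\zeta)$ is matching, then $\Phi_i$ has $k$ denominator atoms, and its outer symbols take all $b$ values of $\xi$. By maximality, $\zeta$ is a bijection onto these values. The number of matching terms is therefore bounded independently of the state spaces.

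Such an assignment sends distinct atoms to distinct instances. Since $\Phi_i$ is reduced, no instance in a matching numerator is one of the $K_j$. Moreover, if $(i,\zeta)$ has the same numerator instances as $(1,\xi)$, with the same multiplicities, then $\zeta^{-1}\xi$ is a renaming that turns $\Phi_1$ into $\Phi_i$. Hence $i=1$.

Regard $F$ as a formal polynomial in instances other than the $K_j$. The numerator of $(1,\xi)$ has as its coefficient a positive integer multiple of $c_1$, so this polynomial is nonzero. By Lemma 4.1(1), there is a point of $\Theta$ where all $K_j$ vanish and the instances in $F$ take any prescribed values. We can choose these values so that $F\ne0$. Thus $F\notin I$.

**Step 2: $F\in I$.** If $k=0$, all terms match and $F=0$. Suppose that $k>0$. Group the terms by the exponents $d=(d_1,\dots,d_m)$ of $K_1,\dots,K_m$ in their denominators:

$$
\sum_{|d|\le k}\frac{F_d}{K_1^{d_1}\cdots K_m^{d_m}}=0.
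$$

The denominators within $F_d$ involve only instances other than the $K_j$. When $|d|=k$ there are no such denominators, so $F_e=F$.

Let $D$ be a product of these other instances that clears the denominators of all $F_d$. For each instance $K'$ in $D$, Lemma 4.1(2) says that $K_1,\dots,K_m,K'$ is regular. Each application involves only $m+1$ instances, so one bound $n_0$ serves for all of them. Hence $D$ is a non-zero-divisor modulo $I$.

Multiply the identity by $D(K_1\cdots K_m)^k$. The summands with $|d|<k$ lie in $I^{mk-k+1}$. Consequently,

$$
\sum_{|d|=k}DF_d\,K_1^{k-d_1}\cdots K_m^{k-d_m}\in I^{mk-k+1}.
$$

The left side is a homogeneous polynomial of degree $mk-k$ in the regular sequence $K_1,\dots,K_m$. Quasi-regularity gives $DF\in I$, and so $F\in I$. This contradicts Step 1.

Finally, allow inner symbols that occur nowhere. They multiply a formula by a monomial in the numbers $|\mathcal X_v|$. Group the formulas that agree once these symbols are removed. By what we have proved, the coefficient of each group vanishes for all sufficiently large state spaces. That coefficient is a polynomial in the $|\mathcal X_v|$, so all its coefficients $c_i$ are zero.

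The remaining assertions follow because Algorithm 1 preserves values. ∎

### Proof of Corollary 4.3

Formula (1) is reduced: it has no denominators, and every vertex of $R\setminus\{Y\}$ has a child in $R$. Theorem 4.2 gives the equivalence.

A formula with $k$ marginal probabilities has at most $k|V|$ factors, which bounds the number of deletions. Barren symbols and components are found by graph search. Each denominator atom, and (1) itself, has at most one bound symbol of each type. Every comparison therefore has at most one candidate renaming and takes polynomial time. ∎

### Proof of Theorem 4.4

Since $A_t$ has no children in $\mathcal G_t$, the tables outside $C_t$ cancel from its propensity score. Thus $P(a_t\mid z_t)=N_t/D_t$, where

$$
N_t=\sum_{x_{H_t}}\prod_{v\in C_t}p_v,\qquad D_t=\sum_{x_{H_t}}\prod_{v\in C_t\setminus\{A_t\}}p_v.
$$

The network $N_t$ is an atom, and its free symbols are those of $B_t$ and some treatment values. For $J\subseteq\{0,\dots,T\}$, put $A_J=\{A_t:t\in J\}$ and

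$$
\Phi_J=\sum_{x_{V\setminus(A\cup\{Y\})}}\Bigl(\prod_{v\in(V\setminus A)\cup A_J}p_v\Bigr)\prod_{t\in J}\frac{D_t}{N_t},\qquad x_A=a,\quad x_Y=y.
$$

Each $D_t$ has its own bound symbols. Call the product in parentheses the *main product*. We have $\Phi_\emptyset\equiv P^a(y)$, so weighting-sufficiency means $\Phi_{\{0,\dots,T\}}\equiv\Phi_\emptyset$.

Call $J$ *closed* if $H_t\cap A=\emptyset$ and $C_t\cap A\subseteq A_J$ for every $t\in J$. Call $s\in J$ *removable* if $\Gamma_s$ contains neither $Y$ nor any member of $B_t\cup\{A_t\}$ for $t\in J\setminus\{s\}$.

Let $W_J$ contain the non-treatment vertices with a directed path, possibly of length zero, to $\{Y\}\cup A_J\cup\bigcup_{t\in J}B_t$ that has no treatment as an interior vertex. Deleting barren symbols from the main product leaves exactly the tables of $W_J\cup A_J$. A vertex outside $\mathcal G_s$ cannot reach $B_s\cup\{A_s\}$. Therefore $s$ is removable exactly when

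$$
H_s\cap\bigcup_{t\in J}B_t=\emptyset\quad\text{and every child of }H_s\text{ in }W_J\cup A_J\text{ belongs to }C_s. \tag{8}
$$

**Claim 1.** *If $J$ is closed and $s$ is removable, then $\Phi_J\equiv\Phi_{J\setminus\{s\}}$.*

Every vertex of $H_s$ has a directed path within $H_s$ to a child in $C_s\cap S_s$. By closedness, that child is in $B_s\cup A_J$. Hence $C_s\subseteq W_J\cup A_J$. By (8), summing the remaining main product over $H_s$ produces the atom $N_s$, which cancels. The factors of $D_s$ then restore all the cancelled tables except $p_{A_s}$. The result is $\Phi_{J\setminus\{s\}}$, with the non-treatment vertices outside $W_J$ summed out.

**Claim 2.** *If $\Phi_J\equiv\Phi_\emptyset$, then $J$ is closed.*

Otherwise, let $t$ be the first index in $J$ at which closedness fails. For $u>t$, choose $p_{A_u}$ not to depend on its parents, so that $p_{A_u}D_u/N_u=1$. Neither $\Phi_{J\cap[0,t]}$ nor $\Phi_\emptyset$ involves these tables. We may therefore assume that $t=\max J$.

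By Corollary 4.3, Algorithm 1 must cancel $N_t$. The only factor $p_{A_t}$ in the numerator belongs to the main product. While $N_t$ is present, no free symbol of $D_t$ is inner, so the atom containing this factor includes no factor of $D_t$. By the choice of $t$, the rest of the numerator has no bound treatment symbol and no factor $p_{A_u}$ with $u\notin J$. But $N_t$ has one of these. It cannot cancel, a contradiction.

**Claim 3.** *If $J\ne\emptyset$ and $\Phi_J\equiv\Phi_\emptyset$, then some $s\in J$ is removable.*

Run Algorithm 1, first cancelling denominators against atoms of the $D_t$ for as long as possible. If $N_s$ is an atom of $D_t$, then $s<t$ and $B_s\subseteq B_t$. Thus $N_{\max J}$ survives this phase, and no outer symbol becomes inner.

By Corollary 4.3, another cancellation must occur. Some $N_s$ is therefore an atom of the main product. That atom has bound symbols $H_s$ and factors $C_s$, which gives (8).

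By the three claims, $Z$ is weighting-sufficient exactly when the indices can be ordered as $s_0,\dots,s_T$ so that each set $\{s_i,\dots,s_T\}$ is closed and $s_i$ is removable from it. This says that (W1) holds and that $s$ precedes $t$ whenever $s\Rightarrow t$. Such an order exists exactly when (W1) and (W2) hold. ∎

### Proof of Theorem 4.5

Put $\Delta_v=q_v^+-q_v^-$. We use two observations.

**(a)** Let $u\in S\subseteq R$, and suppose that a directed path in $R$ from $u$ to $Y$ avoids $S\setminus\{u\}$. Then $\mathbb E^a\{h(Y)\mid S\}$ depends on $x_u$ for some model and some $h$. To see this, pass a bit along the path with small noise, and let all other tables ignore their parents. In particular, $q_v^+$ depends on $x_v$ in some model, and $\Delta_v\not\equiv0$. By orthogonality, no nonempty partial sum of (5) vanishes identically.

**(b)** Suppose that $v,w\in R$ have the same treatment parents and $\mathrm{pa}(w)\subseteq\mathrm{fa}(v)$. Put $U=\mathrm{fa}(v)\setminus\mathrm{pa}(w)$. Then $\beta_v\equiv\beta_w$ if and only if $\mathrm{pa}(w)$ d-separates $U$ from $\sigma$ in $\mathcal G^\sigma$.

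Indeed, $\beta_v=P^a(x_{\mathrm{fa}(v)})/P(x_{\mathrm{fa}(v)})$. Hence $\beta_v\equiv\beta_w$ means that

$$
P(x_U\mid x_{\mathrm{pa}(w)})=P^a(x_U\mid x_{\mathrm{pa}(w)})
$$

whenever the treatment values agree with $a$. The right side does not involve the treatment tables, and $a$ is arbitrary. So the identity implies that $U$ is independent of $\sigma$ given $\mathrm{pa}(w)$ in every model of $\mathcal G^\sigma$, which gives d-separation. Conversely, d-separation makes the left side invariant under changes of the treatment tables. Letting these tables tend to point masses at $a$ gives the identity.

**Necessity.** Suppose that $\psi_Z\equiv\psi_{\mathrm{eff}}$. Both sides depend on $x_A$ only through products of the indicators $I(A_t=a_t)$, and distinct products are linearly independent. The sets $S_t\cap A$, $t=-1,\dots,T$, are distinct. By (a), each $v\in R$ therefore has $\mathrm{pa}(v)\cap A=S_t\cap A$ for exactly one $t$. Let $R_t$ contain these vertices. Comparing coefficients gives

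$$
\alpha_tQ_{t+1}-\alpha_tQ_t\equiv\sum_{v\in R_t}(\beta_vq_v^+-\beta_vq_v^-). \tag{9}
$$

Remove the common indicator and represent $h$ by an extra table, so that every product in (9) is a formula. For each $v\in R_t$, draw an arrow from the reduction of $\beta_vq_v^-$ to that of $\beta_vq_v^+$. By Theorem 4.2, these arrows form a unit flow from the reduction of $\alpha_tQ_t$ to that of $\alpha_tQ_{t+1}$. They contain no cycle, by (a), so they form a single, possibly empty, path.

Taking $h$ constant in the equalities along this path gives $\beta_v\equiv\alpha_t$ for $v\in R_t$. Divide by these weights and concatenate the paths for $t=-1,\dots,T$. This orders $R$ as $u_1,\dots,u_n$, with

$$
q_{u_1}^-\equiv\chi,\qquad q_{u_i}^+\equiv q_{u_{i+1}}^-,\qquad q_{u_n}^+\equiv h(Y).
$$

By (a), $u_i$ is a parent of $u_{i+1}$. Hence $u_i=v_i$ for all $i$.

Now $h(Y)=\chi+\sum_j\Delta_{v_j}$. Under $P^a$, each $\Delta_{v_j}$ has mean zero given $v_1,\dots,v_{j-1}$. Thus

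$$
\mathbb E^a\{h(Y)\mid v_1,\dots,v_i\}=\chi+\sum_{j\le i}\Delta_{v_j}=q_{v_i}^+.
$$

By (a), the left side depends, in some model, on any given non-treatment parent of $v_{i+1}$. The right side is a function of $\mathrm{fa}(v_i)$. This proves (E1).

For $t\ge0$, all members of $R_t$ are children of $A_t$. If $t<T$ and $v$ is the last member of $R_t$, then $Q_{t+1}\equiv q_v^+$. By (a), $v\in Z_{t+1}$, so $v$ precedes $A_{t+1}$. Hence $R_t=R\cap X_{t+1}$ for every $t$. This proves (E2) and the first part of (E3). The weights $\beta_v$ agree within $R_t$, so (b) gives the second part.

**Sufficiency.** Assume (E1)–(E3). Repeated use of (E1) shows that every vertex among $v_1,\dots,v_i$ with a child among $v_{i+1},\dots,v_n$ belongs to $\mathrm{pa}(v_{i+1})$, and hence to $\mathrm{fa}(v_i)$. Therefore

$$
q_{v_i}^+=\mathbb E^a\{h(Y)\mid v_1,\dots,v_i\}=q_{v_{i+1}}^-. \tag{10}
$$

Take $Z_t=O_t$, and put $R_t=R\cap X_{t+1}$. Let $t\ge0$. If $R_t$ is empty, then $O_t\setminus A=O_{t+1}\setminus A$, so $Q_t=Q_{t+1}$ and $\mu_{t+1}=\mu_t$.

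If $R_t$ is nonempty, (E2) gives $S_t=\mathrm{pa}(w_t)$. By (E1) and (E3), this set contains all parents of $R_t$ outside $R_t$, and it precedes $R_t$. The conditional law of $R_t$ given $S_t$, with treatments at $a$, is thus $\prod_{v\in R_t}p_v$ under both $P$ and $P^a$. For $t<T$, (E1) also gives $O_{t+1}\setminus A\subseteq S_t\cup R_t$.

Backward induction using (10) now gives $Q_t=q_{w_t}^-$. Forward induction shows that $\mu_t$ is the law of $O_t\setminus A$ under $P^a$. In particular, $\mathbb E(Q_0)=\chi$, so the set is regression-sufficient.

When $R_t$ is nonempty, $\alpha_t=\beta_{w_t}$. By (E3) and (b), this equals $\beta_v$ for every $v\in R_t$. For $v\in R_{-1}$ we have $\beta_v=1=\alpha_{-1}$. Finally, (10) gives $Q_{t+1}-Q_t=\sum_{v\in R_t}\Delta_v$ for every $t$. Substituting in (4) yields (5). ∎
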